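\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newcommand{\var}{\operatorname{var}}

\title{Bounding the Maximum of Dependent Gaussian Variables\\
by a One-Step Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $X_1,\dots,X_n$ are jointly Gaussian with mean zero, and that the
eigenvalues of their covariance matrix lie in $[\lambda,\Lambda]$, where
$\lambda\ge0$. Hartigan showed that for $n\ge70$ their maximum $M_n$ satisfies
\[
\Pr\Bigl\{M_n\ge\sqrt\lambda\,\bigl(2\log n-2.5-\log(2\log n-2.5)\bigr)^{1/2}
-.68\sqrt\Lambda\Bigr\}\ge\frac12 .
\]
We give a short proof of his general theorem, which is stated in terms of
conditional variances and covers other probability levels. The constants and
the range of validity are unchanged. A one-step recursion handles the
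dependence, and the positivity of one integral handles the Gaussian tail. The
proof needs no Gumbel representation and no numerical verification over an
interval.
\end{abstract}

\section{Introduction}

The maximum $M_n$ of $n$ independent unit Gaussians is close to
$\sqrt{2\log n}$. Under dependence the union bound still controls $M_n$ from
above. A lower bound requires some assurance that the variables do not merely
repeat one another.

In \cite{berman}, Berman shows that the maximum of a stationary Gaussian
sequence has the same limit law as in the independent case if the correlation
at lag $k$ is $o(1/\log k)$.

Hartigan \cite[Theorem 3.4]{hartigan} gives a lower bound for finite $n$,
without stationarity, by splitting each variable into a prediction from its
predecessors and a residual. (We follow the arXiv version throughout.) His
proof has three stages. The first partitions the sample space according to the
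last large residual, and factors the probability of each piece using the joint
independence of the residuals. The second represents the maximum of the
standardized residuals by a Gumbel variable. The third inverts the Gaussian
tail $1-\Phi(x)$, by asymptotic bounds for $x^2\ge11$ and by a calculation, not
displayed, over the interval $4<x^2<11$.

Lopes \cite{lopes} restates Hartigan's theorem, and uses Slepian's lemma to
prove a different bound, which assumes that the correlations stay below a
constant less than one. We know of no other proof of Hartigan's theorem itself.

The theorem is proved here as Theorem \ref{main}. We keep Hartigan's
predictions and residuals, but never consider the maximum of the residuals.
Instead we ask how much $\Pr\{M_i<t\}$ falls when one more variable is added.
The resulting recursion, Theorem \ref{step}, assumes no independence and
replaces the first two stages. The third stage is replaced by the proof of
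Theorem \ref{tail}, which treats the whole range at once and whose only
numerical input is $1.76<\log6<2$.

\section{General bounds}

Write $M_i=\max(X_1,\dots,X_i)$ and $M_0=-\infty$. For $i=1$, conditioning on
$X_1,\dots,X_{i-1}$ is vacuous.

\begin{thm}\label{step}
Let $X_1,\dots,X_n$ be any random variables, let $t$ be real, and let
$p,\alpha\in[0,1]$. Put $p_i=\Pr\{X_i\ge t\mid X_1,\dots,X_{i-1}\}$. If
$\Pr\{p_i<p\}\le\alpha$ for each $i$, then
\[
\Pr\{M_n<t\}\le\alpha+(1-\alpha)(1-p)^n .
\]
\end{thm}

\begin{proof}
Let $u_i=\Pr\{M_i<t\}$, so that $u_0=1$. Conditioning on $X_1,\dots,X_{i-1}$,
\[
u_{i-1}-u_i=\mathbb E\bigl[p_i\,\mathbf 1\{M_{i-1}<t\}\bigr]
\ge p\Pr\{M_{i-1}<t,\ p_i\ge p\}\ge p\,(u_{i-1}-\alpha).
\]
That is, $u_i-\alpha\le(1-p)(u_{i-1}-\alpha)$. Now iterate.
\end{proof}

For $\alpha=0$ this is the textbook geometric bound on a waiting time
\cite[\S10.11]{williams}. The point is that $n$ exceptional events, each of
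probability at most $\alpha$, only move the fixed point of the recursion from
$0$ to $\alpha$. A union bound would charge $n\alpha$ for them.

\section{Gaussian bounds}

Let $\phi$ and $\Phi$ be the unit Gaussian density and distribution function.
We need one tail estimate. It is the lower bound of
\cite[Theorem 3.1]{hartigan} in the range where that bound is used, with a
different proof.

\begin{thm}\label{tail}
If $v\ge6$ and $a=(v-\log v)^{1/2}$, then $1-\Phi(a)\ge e^{-v/2}/\sqrt{2\pi}$.
\end{thm}

\begin{proof}
The right side equals $\phi(a)/\sqrt v$, so we must show that
$h=\phi(a)/(1-\Phi(a))$ satisfies $h^2\le v$. Expanding and integrating by
parts,
\begin{equation}\label{moment}
0\le\int_a^\infty(x-a)^4\phi(x)\,dx
=(a^4+6a^2+3)\bigl(1-\Phi(a)\bigr)-(a^3+5a)\phi(a).
\end{equation}
Put $q=(v+2)/(v+4)$. Since $4\le a^2\le v-1$, it follows that
\[
h\le a+\frac1a\cdot\frac{a^2+3}{a^2+5}\le a+\frac qa,
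\qquad\text{and so}\qquad h^2\le a^2+2q+\frac{q^2}4 .
\]
The function $2q+q^2/4$ equals $1.76<\log6$ at $v=6$, and its derivative in $v$
is $(4+q)/(v+4)^2<5/(v+4)^2<1/v$. It therefore stays below $\log v$, and
$h^2\le a^2+\log v=v$.
\end{proof}

Inequality \eqref{moment} is classical. It compares Mills' ratio with the
fourth convergent of Laplace's continued fraction; see \cite{gasull}.

\begin{thm}[Hartigan]\label{main}
Let $X_1,\dots,X_n$ be jointly Gaussian with mean zero, and let $0<\alpha<1$.
Set
\begin{align*}
E_i&=\mathbb E(X_i\mid X_1,\dots,X_{i-1}), & \tau^2&=\max_i\var E_i,\\
R_i&=X_i-E_i, & \sigma^2&=\min_i\var R_i .
\end{align*}
If $v=\log(n^2/2\pi)-2\log(-\log\alpha)$ is at least $6$, then
\begin{equation}\label{bound}
\Pr\bigl\{M_n\ge\sigma(v-\log v)^{1/2}+\tau\,\Phi^{-1}(\alpha)\bigr\}
\ge1-2\alpha .
\end{equation}
\end{thm}

\begin{proof}
We may assume $\alpha<\frac12$, since otherwise $1-2\alpha\le0$. Put
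\[
a=(v-\log v)^{1/2}>0,\qquad b=\Phi^{-1}(\alpha)<0,\qquad
t=\sigma a+\tau b,\qquad p=1-\Phi(a).
\]
Given $X_1,\dots,X_{i-1}$, the variable $X_i$ is Gaussian with mean $E_i$ and
variance at least $\sigma^2$. So, in the notation of Theorem \ref{step},
$p_i\ge p$ whenever $E_i\ge\tau b$. As $E_i$ is Gaussian with mean zero and
variance at most $\tau^2$, we have $\Pr\{E_i<\tau b\}\le\alpha$. Both
statements remain true when a variance is zero. Theorem \ref{tail} and the
definition of $v$ give $np\ge-\log\alpha$. Hence, by Theorem \ref{step},
\[
\Pr\{M_n<t\}\le\alpha+e^{-np}\le2\alpha .\qedhere
\]
\end{proof}

The eigenvalue form follows as in \cite{hartigan}. Suppose the eigenvalues of
the covariance matrix lie in $[\lambda,\Lambda]$, with $\lambda\ge0$. The
residual $R_i$ is a linear combination $\sum_jc_jX_j$ with $c_i=1$, so
\[
\var R_i\ge\lambda\sum_jc_j^2\ge\lambda,\qquad
\var E_i\le\var X_i\le\Lambda .
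\]
Thus \eqref{bound} holds with $\sqrt\lambda$ and $\sqrt\Lambda$ in place of
$\sigma$ and $\tau$. For $\alpha=\frac14$ we have $\Phi^{-1}(\alpha)>-.68$ and
$v=2\log n-2.491\ldots$, which exceeds $6$ when $n\ge70$. Since $v-\log v$
increases for $v>1$, we may lower $v$ to $2\log n-2.5$ in the threshold. This
gives the inequality in the abstract.

The abstract of \cite{hartigan} prints $\lambda$ and $\Lambda$ without square
roots, although its text substitutes them for $\sigma^2$ and $\tau^2$ as we
have done. The roots are needed, as independent variables with a large common
variance show. Lopes \cite{lopes} notes the corresponding misprint in the
journal version.

\section{Application to stationary Gaussian processes}

For completeness we recover Hartigan's application, using his subsampling
argument. Let $(X_i)$ be a purely non-deterministic stationary Gaussian
sequence with mean zero and variance one. Its Wold representation \cite{wold}
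is
\[
X_i=\sum_{j\ge0}\psi_jZ_{i-j},\qquad\sum_{j\ge0}\psi_j^2=1,
\]
with independent unit Gaussians $Z_i$. We show that $M_n/\sqrt{2\log n}\to1$ in
probability.

Fix $0<\epsilon<1$, and choose $k$ with
$s^2=\sum_{j<k}\psi_j^2>(1-\epsilon)^2$. Apply Theorem \ref{main} to the
$\lfloor n/k\rfloor$ variables $X_k,X_{2k},\dots$ of index at most $n$. The
first $k$ terms of the series for $X_{ik}$ are independent of its remaining
terms and of $X_k,\dots,X_{(i-1)k}$ taken together. Hence $\sigma^2\ge s^2$,
while $\tau\le1$. For fixed $\alpha$ we have $v-\log v\sim2\log n$, so
\[
\limsup_{n\to\infty}\Pr\bigl\{M_n<(1-\epsilon)\sqrt{2\log n}\bigr\}\le2\alpha ,
\]
and $\alpha$ is arbitrary. In the other direction, the union bound gives
\[
\Pr\bigl\{M_n>(1+\epsilon)\sqrt{2\log n}\bigr\}\le n^{1-(1+\epsilon)^2}\to0 .
\]

\begin{thebibliography}{9}

\bibitem{berman}
\textsc{Berman, S. M.} (1964).
Limit theorems for the maximum term in stationary sequences.
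\textit{Ann. Math. Statist.} \textbf{35} 502--516.

\bibitem{gasull}
\textsc{Gasull, A.} and \textsc{Utzet, F.} (2013).
Gaussian Mills ratio is completely monotone. arXiv:1305.5429.

\bibitem{hartigan}
\textsc{Hartigan, J. A.} (2013).
Bounding the maximum of dependent random variables. arXiv:1312.1207.
Journal version: \textit{Electron. J. Statist.} \textbf{8} (2014) 3126--3140.

\bibitem{lopes}
\textsc{Lopes, M. E.} (2018).
On the maximum of dependent Gaussian random variables: a sharp bound for the
lower tail. arXiv:1809.08539. Later version, with J. Yao: A sharp lower-tail
bound for Gaussian maxima with application to bootstrap methods in high
dimensions. \textit{Electron. J. Statist.} \textbf{16} (2022) 58--83.

\bibitem{williams}
\textsc{Williams, D.} (1991).
\textit{Probability with Martingales}. Cambridge University Press, Cambridge.

\bibitem{wold}
\textsc{Wold, H.} (1938).
\textit{A Study in the Analysis of Stationary Time Series}.
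Almqvist and Wiksell, Uppsala.

\end{thebibliography}
\end{document}
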